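\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumptions}[Theorem]{Assumptions}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Pot}{\mathfrak{A}}
\newcommand{\Bad}{\mathfrak{B}}
\newcommand{\Ver}{\mathrm{v}}
\newcommand{\Ed}{\mathrm{e}}
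\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Ergodicity of stochastic reaction-diffusion equations on networks with time-delayed boundary conditions:\\ a zero forcing criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reaction-diffusion equation on a finite, connected, simple graph with dynamic time-delayed boundary conditions, where additive white noise acts only at a set $S$ of vertices. The diffusivity is constant on each edge, the reaction terms are bounded $C^2$ functions of the solution with bounded derivatives, and each vertex outside $S$ carries at most one discrete delay. We prove that $S$ is a zero forcing set of the graph if and only if every such system which is bounded in probability has exactly one invariant measure. If $S$ is a zero forcing set and the linear part is exponentially stable, the system is exponentially mixing, however large the reaction terms are. The graph may have cycles, so the linearized equation may have unstable modes that vanish at every vertex. We show that the nonlinearity almost surely removes such modes along stationary solutions.
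\end{abstract}

\section{Introduction}

Randomly forced diffusion equations on networks arise in several applications, notably in neurobiology, where the edges represent dendrites and axons and the input is received at the nodes, see, e.g., \cite{BMZ,MugB}. They are usually studied as evolution equations in a Hilbert space that incorporates the conditions at the vertices. This has been done for Kirchhoff conditions \cite{KS} and for dynamic conditions \cite{BMZ,MR}. Cordoni and Di Persio \cite{CDP} introduced dynamic conditions with a time delay. They studied well-posedness and optimal control on a finite horizon, and their closing example is a network whose edges are free of noise. It is natural to ask whether such a network forgets its initial state, and at which vertices the noise has to act for this to happen.

For networks with degenerate noise, the available answers concern linear or dissipative equations, or trees. Fkirine, Kov\'acs and Sikolya \cite{FKS} prove the strong Feller property for the linear equation on a tree with noise at all leaves but one, and they give counterexamples in other configurations. Cui, Dang, Hong and Wang \cite{CDHW} consider trees with noise on some of the edges. Their strong Feller result requires the reaction to vanish on the other edges, and their ergodicity result requires dissipativity. Neither work has delays.

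The general theory of degenerate noise rests on the controllability of the linearized equation. This is obtained from Lie brackets or saturation in \cite{HM2,KNS}, and from observability inequalities in \cite{LX,LXZ,Shi}. On a network there are two obstacles. A force at a vertex does not lie in the domain of the generator, so the usual brackets are not defined. Moreover, a cycle may carry unstable modes that vanish at every vertex. In that case the uniform weak observability inequality assumed in \cite[Th.~3.1]{LX} is false, even if all vertices are noisy.

In the present work we answer the question on every finite, connected, simple graph. We assume additive vertex noise, constant diffusivities, bounded $C^2$ reaction terms with bounded derivatives, and at most one discrete delay at each vertex without noise. The invariant measure is unique for all such systems that are bounded in probability if and only if the noisy vertices form a \emph{zero forcing set} (Theorem \ref{THM:main}). For such a set, mixing is exponential whenever the linear part is exponentially stable (Theorem \ref{THM:mix}). No smallness or monotonicity is required of the reaction.

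Zero forcing \cite{AIM} is known to govern the controllability of finite dimensional linear networks \cite{Bur,MZC}. The same rule is a sufficient condition on the graph in the ergodic theorem for networks of oscillators of \cite{CEHR}. In those models an edge has no state of its own. Here the main task is to control the modes that live inside the edges.

We do so in two steps. First, if the adjoint equation has a solution that the noisy vertices do not see, we select one measurably and shift the noise. This gives an almost sure second order identity, similar to the Goh condition of geometric control \cite{AS}. Second, we test this identity with a rapidly growing solution issued from one end of an edge and a rapidly decaying solution issued from the other end. The dynamic boundary conditions confine the latter, to leading order, to the adjacent edges, so the product isolates a single edge. The use of interacting special solutions is familiar from nonlinear inverse problems, see, e.g., \cite{KLU}. The final coupling argument follows ideas of \cite{HM1,HMS,KNS,Shi}.

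The paper is organized as follows. Sec.~\ref{SEC:GF} contains the setting and the main statements. In Sec.~\ref{SEC:Lin} we study the linearized operator with an arbitrary bounded potential. In Sec.~\ref{SEC:Sto} we return to the stochastic problem and prove uniqueness and mixing. In Sec.~\ref{SEC:App} we prove that zero forcing is necessary, and so determine the smallest number of noise sources.

\section{General framework}\label{SEC:GF}

Let $\GG$ be a finite connected graph without loops or multiple edges. It has vertices $\Ver_1,\dots,\Ver_n$, $n\ge2$, and edges $e_1,\dots,e_m$, and we identify $e_j$ with $[0,\ell_j]$. We often identify a vertex with its index. We write $j\sim\alpha$ if $e_j$ is incident to $\Ver_\alpha$, and $\partial_ju(\Ver_\alpha)$ for the derivative at $\Ver_\alpha$ pointing into $e_j$.

Let $S$ be a nonempty set of vertices, let $r>0$, and let the $W_\alpha$ be independent real Brownian motions. We consider the system
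\begin{equation}\label{EQN:Sys}
\begin{cases}
\dot u_j(t,x)=c_ju_j''(t,x)+f_j(u_j(t,x))\,,\qquad x\in(0,\ell_j)\,,\\[1ex]
u_j(t,\Ver_\alpha)=d^\alpha(t)\,,\qquad j\sim\alpha\,,\\[1ex]
\displaystyle\dot d^\alpha(t)=\sum_{j\sim\alpha}c_j\partial_ju(t,\Ver_\alpha)+b_\alpha d^\alpha(t)+\int_{-r}^0d^\alpha(t+\theta)\mu_\alpha(d\theta)+\sigma_\alpha\dot W_\alpha(t)\,.
\end{cases}
\end{equation}

\begin{Assumptions}\label{ASS}\leavevmode
\begin{description}
\item[(i)] $\ell_j>0$, $c_j>0$ and $b_\alpha\le0$ are constants, and $\sigma_\alpha\neq0$ exactly when $\alpha\in S$;
\item[(ii)] $f_j\in C^2(\RR)$, and $f_j$, $f_j'$, $f_j''$ are bounded;
\item[(iii)] for $\alpha\in S$, $\mu_\alpha$ is any finite signed measure on $[-r,0]$; for $\alpha\notin S$, $\mu_\alpha=\kappa_\alpha\delta_{-r_\alpha}$ with $\kappa_\alpha\in\RR$ and $0<r_\alpha\le r$.
\end{description}
\end{Assumptions}

These assumptions are in force throughout. After a change of the time unit we have $r=1$. As in \cite{CDP}, we use the spaces
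\[
H:=L^2(\GG)\times\RR^n\,,\qquad E:=H\times L^2(-1,0;\RR^n)\,.
\]
An element $y\in H$ has an edge part $y_\Ed$ and a vertex part $y_\Ver$. We regard $C(\GG)$ and $\RR^S\subset\RR^n$ as subspaces of $H$, and we denote by $\one_\alpha$ the unit vector at $\Ver_\alpha$.

Let $A$ be the operator on $H$ given by the linear undelayed terms of \eqref{EQN:Sys}. Its domain consists of the continuous functions that are $H^2$ on each edge. It is self-adjoint and nonpositive, with compact resolvent and form domain $H^1(\GG)$, see \cite{BMZ,MR}. Let $(\Phi u)(t)\in\RR^n$ be the vector of the delay terms. Then \eqref{EQN:Sys} reads
\[
du=\big(Au+\Phi u+f(u)\big)\,dt+\sigma\,dW\,.
\]
The state is $\XX(t):=(u(t),d(t+\cdot))\in E$, and $\xx:=\XX(0)$.

By the factorization method \cite{DPZ}, the convolution $W_A(t):=\int_0^te^{(t-s)A}\sigma\,dW(s)$ has continuous paths in $D((1-A)^{1/3})\subset C(\GG)$. After subtracting it, the equation is solved path by path by Picard iteration. For $0<\varepsilon<T$, the resulting map
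\begin{equation}\label{EQN:Lip}
E\times C([0,T]\times\GG)\ni(\xx,W_A)\longmapsto u\in C([0,T];H)\cap C([\varepsilon,T]\times\GG)
\end{equation}
is Lipschitz. Hence $\XX$ is a Markov process with a Feller semigroup $P_t$. We write $\PP_\nu$ when the initial law is $\nu$, and $\PP_\xx$ when the initial state is $\xx$. Invariant measures are always probability measures.

We denote by $\TT(t)$ the $C_0$-semigroup on $E$ obtained for $f=0$ and $\sigma=0$. The system is \emph{bounded in probability} if, for every $\xx$, $\sup_t\PP_\xx(|\XX(t)|>\rho)\to0$ as $\rho\to\infty$.

\begin{Definition}
Starting from $S$, apply the following rule as long as possible: if a vertex of the current set has exactly one neighbour outside the set, add that neighbour. We call $S$ a \emph{zero forcing set} if all the vertices are eventually added.
\end{Definition}

We can now state the main results.

\begin{Theorem}\label{THM:main}
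Let $S$ be a nonempty set of vertices of a finite, connected, simple graph. The following are equivalent:
\begin{description}
\item[(a)] $S$ is a zero forcing set;
\item[(b)] for all lengths and coefficients that satisfy Assumptions \ref{ASS} and make \eqref{EQN:Sys} bounded in probability, there is exactly one invariant measure.
\end{description}
\end{Theorem}

\begin{Theorem}\label{THM:mix}
Let Assumptions \ref{ASS} hold, let $S$ be a zero forcing set, and let $\TT$ be exponentially stable. Then there is a unique invariant measure $\nu$, and there are $C,c>0$ such that
\[
|P_t\varphi(\xx)-\nu(\varphi)|\le Ce^{C|\xx|-ct}\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big)
\]
for all $t\ge0$, all $\xx\in E$ and all bounded Lipschitz functions $\varphi:E\to\RR$.
\end{Theorem}

The stability hypothesis does not involve $f$. It holds, for instance, if $b_\alpha+|\mu_\alpha|([-r,0])<0$ for every $\alpha$.

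\begin{Remark}
Suppose that $\GG$ contains a cycle on which $\ell_j=c_j=1$. Let $\psi$ equal $\sin2\pi x$ on the consistently oriented edges of the cycle, and zero elsewhere. Then $\psi$ is an eigenfunction of $A$ that vanishes at every vertex. For $f=0$ the coordinate $\langle u(t),\psi\rangle$ is deterministic. So the strong Feller property, irreducibility and convergence in total variation can all fail under the hypotheses of Theorem \ref{THM:mix}. For $f_j(u)=K\sin u$ with $K>4\pi^2$, $\psi$ is an unstable mode of the linearization at $0$, and no force at the vertices acts on it.
\end{Remark}

\section{On the linearized operator}\label{SEC:Lin}

This section is deterministic. Fix $L\ge1$ with $|f_j'|\le L$ for all $j$. For an interval $I$, let $\Pot(I)$ be the ball $\{|a|\le L\}$ of $L^\infty(I\times\GG)$ with the weak-$*$ topology. It is compact and metrizable. A potential $a$ acts on edge parts only. We set
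\[
\LL_a:=\partial_t-A-\Phi-a\,,\qquad\LL_a^*:=-\partial_t-A-\Phi^*-a\,,
\]
where $(\Phi^*p)_\alpha(t)=\int p(t-\theta,\Ver_\alpha)\mu_\alpha(d\theta)$. We denote by $\LL_a^\flat$ the operator $\LL_a$ with the delays at the vertices of $S$ deleted. Thus $\LL_ay-\LL^\flat_ay$ takes values in $\RR^S$. We use two classical facts.
\begin{description}
\item[(R)] Put $\WW(s,t):=H^1(s,t;H)\cap L^2(s,t;D(A))$. This space embeds compactly in $C([s,t]\times\GG)$. If $\partial_ty-Ay=F$ on $(s,t)$, then the norm of $y$ in $\WW(s+\varepsilon,t)$ is bounded in terms of the norms of $y$ and $F$ in $L^2(s,t;H)$. One may take $\varepsilon=0$ if $y(s)=0$.
\item[(U)] Let $w\in H^1_{\rm loc}(I;L^2(e_j))\cap L^2_{\rm loc}(I;H^2(e_j))$ solve $-\dot w=c_jw''+aw$, with $a$ bounded. If $w$ and $w'$ vanish at one endpoint during an open time interval, then $w$ vanishes on $e_j$ during that interval \cite{SS}. If $w$ satisfies Dirichlet conditions at both endpoints and vanishes at one time, then it vanishes on $I\times e_j$ \cite{LM}.
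\end{description}

Let $L^2_\gamma$ be the space of functions $y:\RR\to H$ with $\|y\|_\gamma:=\|e^{-\gamma t}y\|_{L^2(\RR;H)}<\infty$. Its dual is $L^2_{-\gamma}$. For $\gamma>0$ the operator $\partial_t-A$ has a causal inverse on $L^2_\gamma$ of norm at most $1/\gamma$, while $\Phi+a$ is bounded uniformly in $\gamma$ and $a$. Hence there is $\Lambda>L$ such that, for $\gamma\ge\Lambda$, both $\LL_a$ and $\LL_a^\flat$ have causal inverses on $L^2_\gamma$ of norm at most $2/\gamma$. These inverses agree for different $\gamma$. We denote that of $\LL^\flat_a$ by $\Gr_a^+$.

If $\LL_ay=h\in L^2(0,T;\RR^S)$ and the initial state is $\mathbf y\in E$, we write the state at time $T$ as
\[
J_T(a)\mathbf y+I_T(a)h\,.
\]
Increasing $\Lambda$, we may assume that $\|J_T(a)\|\le e^{\Lambda T}$ for $T\ge1$.

\begin{Lemma}\label{LEM:cont}
For $T\ge2$ the operator $J_T(a)$ is compact. The maps $a\mapsto J_T(a)$ and $a\mapsto I_T(a)$ are continuous on $\Pot(0,T)$ in the operator norm.
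\end{Lemma}
\begin{proof}
Solutions with bounded data are bounded in $L^\infty(0,T;H)$ and in each $\WW(\varepsilon,T)$, uniformly in $a$. This gives the compactness of $J_T(a)$. It also shows that these solutions form a precompact subset of $L^2(0,T;H)$.

Let $a_i\to a$. Let $y_i$ and $y_i+z_i$ be the solutions with potentials $a$ and $a_i$ and the same data, the data being bounded in $i$. Then $\LL_{a_i}z_i=(a_i-a)y_i$ with zero initial state, and the right hand side tends to zero weakly in $L^2$. The $z_i$ are bounded in $\WW(0,T)$, and every uniform limit point solves $\LL_az=0$ with zero initial state. Thus $z_i\to0$ uniformly.
\end{proof}

In particular $\TT$ is eventually compact. So is the semigroup $\TT^\flat$ associated with $\LL_0^\flat$.

\subsection{Rapidly decaying solutions}

Put $\tau_j:=\ell_j/\sqrt{c_j}$. Let $R_D(\lambda)$ be the resolvent of the operators $c_j\partial_x^2$ with Dirichlet conditions on all edges. For $\lambda$ outside the Dirichlet spectrum, let $D(\lambda)d\in L^2(\GG)$ be the solution of $c_jy''=\lambda y$ with vertex values $d$. Let $\Theta(\lambda)$ be the symmetric matrix with entries
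\[
\Theta_{\alpha\alpha}=\sum_{j\sim\alpha}\sqrt{c_j\lambda}\,\coth(\tau_j\sqrt\lambda)\,,\qquad
\Theta_{\alpha\beta}=-\frac{\sqrt{c_j\lambda}}{\sinh(\tau_j\sqrt\lambda)}\quad\text{if $e_j$ joins $\alpha$ and $\beta$,}
\]
the other entries being zero. With $\hat\mu_\alpha(\lambda):=\int e^{\lambda\theta}\mu_\alpha(d\theta)$, the characteristic matrix is
\[
\Delta(\lambda):=\operatorname{diag}\big(\lambda-b_\alpha-\hat\mu_\alpha(\lambda)\big)+\Theta(\lambda)\,.
\]
It is meromorphic in $\mathbb C$. By Green's formula, the equation $\LL_0(e^{\lambda t}y)=e^{\lambda t}F$ is solved by
\begin{equation}\label{EQN:res}
y_\Ver=\Delta(\lambda)^{-1}\big(F_\Ver+D(\lambda)^TF_\Ed\big)\,,\qquad y_\Ed=R_D(\lambda)F_\Ed+D(\lambda)y_\Ver\,.
\end{equation}

We now invert $\LL^\flat_a$ in spaces of rapidly decaying functions. The method is the weighted $L^2$ argument used for inertial manifolds \cite{Mik}. Because of the delays, however, there are in general no large spectral gaps.

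\begin{Proposition}\label{PRO:gap}
There are an unbounded set $\mathcal R\subset[\Lambda+2,\infty)$ and a constant $C$ such that, for all $R\in\mathcal R$ and $a\in\Pot(\RR)$:
\begin{description}
\item[(i)] $|\sin(\tau_j\sqrt R)|\ge1/C$ for every $j$;
\item[(ii)] $\LL^\flat_a$ has an inverse $\Gr_a^R$ on $L^2_{-R}$, bounded uniformly in $a$, and
\[
\|(\Gr^R_aF)_\Ed\|_{-R}\le CR^{-1/2}\|F_\Ed\|_{-R}+CR^{-1}\|F_\Ver\|_{-R}\,;
\]
\item[(iii)] if $-\dot w=c_jw''+aw$ on $\RR\times e_j$ with Dirichlet conditions, and $e^{-Rt}w\in L^2$, then $w=0$.
\end{description}
\end{Proposition}
\begin{proof}
In this proof we set $\mu_\alpha=0$ for $\alpha\in S$. For each $j$, the set of $s>0$ with $|\sin(\tau_js)|<1/(2m)$ has density at most $1/(2m)$. So there are arbitrarily large $R_0$ with $|\sin(\tau_j\sqrt{R_0})|\ge1/(2m)$ for all $j$. Fix a large one and let $R\in[R_0,R_0+1]$. Then (i) holds.

Let $\re\lambda=-R$ and $\sqrt\lambda=\xi+i\zeta$ with $\xi\ge0$. We have $|\sinh(\tau_j\sqrt\lambda)|^2=\sinh^2\tau_j\xi+\sin^2\tau_j\zeta$, and $|\zeta|=\sqrt{R_0}+O(R_0^{-1/2})$ when $\xi\le1$. Thus $|\sinh(\tau_j\sqrt\lambda)|\ge ce^{\tau_j\xi}$. With $s_\alpha:=\sum_{j\sim\alpha}\sqrt{c_j}$, this and (i) give
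\begin{equation}\label{EQN:line}
\begin{gathered}
\|R_D(\lambda)\|\le CR^{-1/2}\,,\qquad\|D(\lambda)\|\le C(1+\xi)^{-1/2}\,,\\
\Theta(\lambda)=\operatorname{diag}(s_\alpha\sqrt\lambda)+O\big(|\lambda|^{1/2}e^{-c\xi}\big)\,.
\end{gathered}
\end{equation}

Call $\lambda$ resonant for $\alpha$ if $|\lambda|/2\le|\hat\mu_\alpha(\lambda)|\le2|\lambda|$. This requires $\alpha\notin S$ and $\kappa_\alpha\ne0$, and then $|\hat\mu_\alpha(\lambda)|=|\kappa_\alpha|e^{Rr_\alpha}$. If $\lambda$ is resonant for no $\alpha$, then $\|\Delta(\lambda)^{-1}\|\le C/|\lambda|\le C/R$. Otherwise $|\lambda|\ge e^{cR}$, so $\xi\ge|\lambda|^{1/2}/2$ and
\[
\Delta(\lambda)=\operatorname{diag}\big(\Delta_\alpha(\lambda)\big)+O(|\lambda|^{-1})\,,\qquad\Delta_\alpha(\lambda):=\lambda+s_\alpha\sqrt\lambda-b_\alpha-\hat\mu_\alpha(\lambda)\,.
\]

We claim that $R$ can be chosen so that $|\Delta_\alpha(\lambda)|\ge|\lambda|^{-1/8}$ on the whole line $\re\lambda=-R$, for every $\alpha$. This can fail only if $\lambda$ is resonant for $\alpha$, and by symmetry we may assume $\operatorname{Im}\lambda>0$. Put $Q:=e^{R_0r_\alpha}$. Such $\lambda$ lie in a rectangle $[-R_0-1,-R_0]+i[cQ,CQ]$. On this rectangle the function
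\[
\lambda\longmapsto r_\alpha\lambda+\log(\lambda+s_\alpha\sqrt\lambda-b_\alpha)
\]
has derivative $r_\alpha+O(1/Q)$, so it is bi-Lipschitz. If $|\Delta_\alpha(\lambda)|<|\lambda|^{-1/8}$, its value is within $CQ^{-9/8}$ of $\log\kappa_\alpha+2\pi i\mathbb Z$. The offending $\lambda$ are therefore covered by $O(Q)$ discs of radius $O(Q^{-9/8})$. The corresponding values of $R$ form a set of measure $O(Q^{-1/8})$. This proves the claim for large $R_0$, and we let $\mathcal R$ consist of the values of $R$ so obtained.

For resonant $\lambda$ we now have $\|D\Delta^{-1}\|\le C|\lambda|^{-1/4}|\lambda|^{1/8}\le C/R$. Hence $\|D\Delta^{-1}\|\le C/R$ on the whole line. Also $\Delta^{-1}$ is bounded on the line, since its resonant part is a bounded set. By \eqref{EQN:res}, \eqref{EQN:line} and Plancherel's theorem, (ii) holds for $a=0$. For general $a$ and large $R$, the edge part of the equation $y=\Gr^R_0(F+ay)$ is solved by a Neumann series, which gives (ii). In the same way, (iii) follows from $L\|R_D(\lambda)\|\le1/2$ on the line.
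\end{proof}

\subsection{Hidden solutions}

Fix $\delta>0$ such that $5\delta\le1$ and $5\delta\le\pi^2/\tau_j^2$ for all $j$.

\begin{Definition}
A \emph{hidden solution} on $[0,T]$, $T\le\infty$, is a locally square integrable $H$-valued function $p$ that vanishes at the vertices of $S$ and satisfies $\LL_a^*p=0$ on $(0,T-1)$. We put $N_t(p):=\|p\|_{L^2(t,t+2;H)}$. We denote by $\Bad$ the set of $a\in\Pot(\RR_+)$ that admit a hidden solution on $[0,\infty)$ with
\begin{equation}\label{EQN:slow}
N_0(p)=1\,,\qquad N_t(p)\le e^{3\delta t}\quad\text{for all }t\in\NN\,.
\end{equation}
\end{Definition}

The adjoint equation is well posed backwards in time. Solve it from a time $s\in(t+1,t+2)$ at which $|p(s)|\le N_{t+1}(p)$, and use (R). Increasing $\Lambda$ if necessary, and shrinking $\mathcal R$ accordingly, we get
\begin{equation}\label{EQN:back}
N_t(p)\le e^\Lambda N_{t+1}(p)\,,\qquad\|p\|_{\WW(t,t+1)}\le CN_{t+1}(p)\qquad\text{for }t+3\le T\,.
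\end{equation}
This has the following consequence, which shows in particular that $\Bad$ is closed.
\begin{description}
\item[(C)] Let $a_i\to a$, and let $p_i$ be hidden solutions for $a_i$ on $[0,T_i]$, with $T_i\to\infty$ or $T_i=\infty$. Suppose that $N_0(p_i)=1$ and $N_t(p_i)\le e^{\gamma t}$ for integers $t\le T_i-2$. Then a subsequence converges locally uniformly on $[0,\infty)\times\GG$ to a hidden solution for $a$ with the same bounds.
\end{description}

The next result is the point where the structure of the graph is used. The subscript $c$ denotes compact support.

\begin{Theorem}\label{THM:van}
Let $S$ be a zero forcing set, $a\in\Pot(\RR)$ and $g\in L^\infty(\RR_+\times\GG)$. Let $p$ be a hidden solution on $[0,\infty)$ with $N_t(p)\le Ce^{4\delta t}$. Assume that:
\begin{description}
\item[(i)] for each edge $e_j$, either $a=0$ on $\RR_+\times e_j$, or for each endpoint $\Ver$ of $e_j$ there is $t_0>0$ such that $g|_{\RR_+\times e_j}$ is continuous and nonzero near $(t_0,\Ver)$;
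\item[(ii)] for all $R\in\mathcal R$, $h\in L^2_c(\RR_+;\RR^S)$ and $k\in L^2_c(\RR;\RR^S)$,
\[
B_R(h,k):=\int_0^\infty\!\!\int_\GG g\,p\,(\Gr_a^+h)\,(\Gr^R_ak)\,dx\,dt=0\,.
\]
\end{description}
Then $p=0$.
\end{Theorem}
\begin{proof}
Put $q:=gp$ on the edges for $t>0$, and $q:=0$ otherwise. By \eqref{EQN:back}, $|q|\le Ce^t$. So $B_R$ is well defined for forces at any vertices. Call a set $S'$ of vertices \emph{blind} if $p$ vanishes at $S'$ and (ii) holds with $\RR^{S'}$ in place of $\RR^S$. The operator $\LL^\flat_a$ remains the one defined by $S$. By assumption, $S$ is blind.

\medskip
\emph{Step 1: $p$ vanishes on every edge $e_j$ whose endpoints $\alpha,\beta$ lie in a blind set.} On this edge $p$ satisfies Dirichlet conditions. If $a=0$ there, then $\|p(t)\|_{L^2(e_j)}\le e^{-5\delta(s-t)}\|p(s)\|_{L^2(e_j)}$, and we let $s\to\infty$.

Otherwise take $t_0$ from (i) for the endpoint $\Ver_\beta$, and let $\chi_1,\chi_2$ be smooth functions supported near $t_0$. Consider the continuous functions
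\[
y^0:=e^{Rt}\chi_1(t)\,D(R)\one_\beta\,,\qquad z^0:=e^{-Rt}\chi_2(t)\,D(-R)\one_\alpha\,.
\]
Let $h$ be the component of $\LL^\flat_ay^0$ at $\Ver_\beta$, and let $k$ be the component of $\LL^\flat_az^0$ at $\Ver_\alpha$. Both have compact support in $\RR_+$. Write $\Gr^+_ah=y^0+y^1$ and $\Gr^R_ak=z^0+z^1$. The constants below do not depend on $R$.

The edge part of $\LL_a^\flat y^0-h$ is $e^{Rt}(\chi_1'-a\chi_1)D(R)\one_\beta$, whose norm in $L^2_{R-1}$ is $O(R^{-1/4})$. Its vertex part comes from the off-diagonal entries of $\Theta(R)$ and is exponentially small. Therefore
\[
\|y^1\|_{R-1}\le CR^{-5/4}\,.
\]
By Proposition \ref{PRO:gap}(i), the edge part of $\LL^\flat_az^0-k$ is $O(1)$ in $L^2_{-R}$, and its vertex part is $O(R^{1/2})$. By Proposition \ref{PRO:gap}(ii),
\[
\|z^1_\Ed\|_{-R}\le CR^{-1/2}\,,\qquad\text{while}\quad\|z^0_\Ed\|_{-R}\le C\,.
\]
Since $p$ vanishes at $\Ver_\beta$, we have $|p(t,x)|\le C\|p(t)\|_{D(A)}\operatorname{dist}(x,\Ver_\beta)$. It follows that $\|qy^0\|_R\le CR^{-3/4}$. These bounds give
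\begin{equation}\label{EQN:main}
0=B_R(h,k)=\iint q\,y^0z^0\,dx\,dt+O(R^{-5/4})\,.
\end{equation}

The graph is simple, so $y^0z^0$ is supported on $e_j$. Measure $x$ along $e_j$ from $\Ver_\beta$, and put $\zeta:=\sqrt{R/c_j}$. Then
\[
y^0z^0=\chi_1\chi_2\,\frac{\sinh\zeta(\ell_j-x)}{\sinh\zeta\ell_j}\,\frac{\sin\zeta x}{\sin\zeta\ell_j}\,.
\]
Multiply \eqref{EQN:main} by $\zeta^2\sin\zeta\ell_j$, substitute $s=\zeta x$, and let $R\to\infty$ in $\mathcal R$. Since $\int_0^\infty se^{-s}\sin s\,ds=1/2$, dominated convergence yields
\[
\int\chi_1(t)\chi_2(t)\,g(t,\Ver_\beta)\,\partial_jp(t,\Ver_\beta)\,dt=0\,,
\]
where $g$ is evaluated on $e_j$. Thus $\partial_jp(t,\Ver_\beta)=0$ near $t_0$. By (U), $p=0$ on $\RR_+\times e_j$.

\medskip
\emph{Step 2: if $S'$ is blind and $\beta$ is the only neighbour of $\alpha\in S'$ outside $S'$, then $S'':=S'\cup\{\beta\}$ is blind.} Let $e_*$ be the edge from $\alpha$ to $\beta$, and call the other edges at $\alpha$ side edges. We use the following observation three times, on $\RR_+$ or on $\RR$. Suppose that $w$ solves the adjoint equation with no source at $\Ver_\alpha$ or on $e_*$, and that $w$ vanishes at $\Ver_\alpha$ and on the side edges. Then the equation at $\Ver_\alpha$ says that the flux into $e_*$ is zero. By (U), $w$ vanishes on $e_*$, and hence at $\Ver_\beta$.

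By Step 1 the observation applies to $p$. So $p$ vanishes at $\Ver_\beta$, and $q=0$ on all edges at $\alpha$.

Next let $h\in L^2_c(\RR_+;\RR^{S'})$, and put $w:=(\Gr^R_a)^*(q\,\Gr^+_ah)\in L^2_R$. Then $(\LL_a^\flat)^*w=q\,\Gr_a^+h$, and $B_R(h,k)=\int\langle w,k\rangle\,dt$ for every $k$. As $S'$ is blind, $w$ vanishes at $S'$ for all $t\in\RR$. On each side edge $w$ solves the homogeneous Dirichlet problem, so it is zero by Proposition \ref{PRO:gap}(iii). By the observation, $w$ vanishes at $\Ver_\beta$. Thus $B_R(h,k)=0$ whenever $h$ acts at $S'$ and $k$ acts at $S''$.

Finally let $k\in L^2_c(\RR;\RR^{S''})$, and put $\tilde w:=(\Gr^+_a)^*(q\,\Gr^R_ak)\in L^2_{-\Lambda}$. Then $B_R(h,k)=\int\langle\tilde w,h\rangle\,dt$. By what we have just proved, $\tilde w$ vanishes at $S'$ for $t>0$. On a side edge it satisfies $\|\tilde w(t)\|\le e^{L(s-t)}\|\tilde w(s)\|$ for $0<t<s$. Since $\Lambda>L$, it is zero there. Hence $\tilde w$ vanishes at $\Ver_\beta$ for $t>0$, and $S''$ is blind.

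\medskip
As $S$ is a zero forcing set, Step 2 shows that the set of all vertices is blind. Step 1 then gives $p=0$.
\end{proof}

Taking $a=g=0$, we see that $0\notin\Bad$ when $S$ is a zero forcing set.

\subsection{Stabilization}

Put $\vartheta:=\delta/(\Lambda+1)$. We need the following form of a lemma of Pliss \cite{Pli}.

\begin{Lemma}\label{LEM:Pliss}
Let $\gamma\in\{2\delta,3\delta\}$. Let $(N_t)$ be a finite or infinite positive sequence with $N_t\le e^\Lambda N_{t+1}$, and let $T$ be an index. Assume that $N_s\le e^{\gamma s}N_0$ for all indices $s\ge T$. Then at least $\vartheta T$ indices $t<T$ satisfy
\[
N_s\le e^{(\gamma+\delta)(s-t)}N_t\quad\text{for all indices }s\ge t\,.
\]
\end{Lemma}
\begin{proof}
The sequence $m_t:=\sup_{s\ge t}\big(\log N_s-(\gamma+\delta)s\big)$ is nonincreasing, and $m_0-m_T\ge\delta T$. If $m_t>m_{t+1}$, then $t$ has the required property and $m_t-m_{t+1}\le\Lambda+1$.
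\end{proof}

The best contraction that forces at $S$ can achieve in time $T$ is
\[
\Gamma_T(a):=\inf\big\{\|J_T(a)+I_T(a)K\|\ :\ K:E\to L^2(0,T;\RR^S)\text{ bounded and of finite rank}\big\}\,.
\]

\begin{Proposition}\label{PRO:stab}
Let $\mathcal O\subset\Pot(\RR_+)$ be an open set containing $\Bad$. For all large integers $T$ the following holds. If at most $\vartheta T/2$ of the shifts $a(t+\cdot)$, $t=0,\dots,T-1$, belong to $\mathcal O$, then $\Gamma_T(a)<e^{-\delta T}$.
\end{Proposition}
\begin{proof}
Since $J_T$ is compact, $\Gamma_T(a)$ is the supremum of $|J_T^*\pi|$ over the $\pi\perp\operatorname{Ran}I_T$ with $|\pi|\le1$. Suppose that $\Gamma_T(a)\ge e^{-\delta T}$, and take such a $\pi$ with $|J_T^*\pi|\ge e^{-\delta T}/2$. Let $J_{t,T}$ be the evolution operator from time $t$ to time $T$, and let $p(t)$ be the $H$-component of $J_{t,T}^*\pi$. Then $N_{T-2}(p)\le C$. If $\LL_ay=F$, and $\mathbf y(t)$ is the state of $y$, Duhamel's formula gives
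\[
\langle\pi,\mathbf y(T)\rangle=\langle J_T^*\pi,\mathbf y(0)\rangle+\int_0^T\langle p,F\rangle\,dt\,.
\]

Taking $\mathbf y(0)=0$ and $F$ with values in $\RR^S$, we see that $p$ vanishes at $S$. Taking for $y$ a test function supported in $(0,T-1)$, we see that $p$ is a hidden solution. Now let $y$ be a free solution multiplied by a smooth cutoff equal to $1$ for $t\le0$ and to $0$ for $t\ge1$. Then $F$ is supported in $[0,2]$ and $\|F\|_{L^2}\le C|\mathbf y(0)|$. Hence $|J_T^*\pi|\le CN_0(p)$.

For large $T$ we thus have $N_{T-2}(p)\le e^{2\delta(T-2)}N_0(p)$. By \eqref{EQN:back} and Lemma \ref{LEM:Pliss}, there are at least $\vartheta(T-2)$ times $t$ at which $p(t+\cdot)/N_t(p)$ obeys \eqref{EQN:slow} as far as it is defined. By (C) and the compactness of $\Pot(\RR_+)\setminus\mathcal O$, there is $T'$, depending only on $\mathcal O$, such that $a(t+\cdot)\in\mathcal O$ for each such $t\le T-T'$. For large $T$ this gives more than $\vartheta T/2$ shifts in $\mathcal O$.
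\end{proof}

\section{The stochastic problem}\label{SEC:Sto}

Throughout this section $S$ is a zero forcing set.

We call a continuous function $u$ \emph{active} on a time interval if, for every edge $e_j$ with $f_j$ not constant and each endpoint $\Ver$ of $e_j$, we have $f_j''(u(t,\Ver))\ne0$ at some time $t$ of the interval. This condition is open in the uniform norm. Note that $f_j''\not\equiv0$ if $f_j$ is not constant, because $f_j$ is bounded.

\begin{Proposition}\label{PRO:acc}
There is $\xx_*\in E$ such that, for all $\rho,\varepsilon>0$ and all sufficiently large $T$,
\[
\inf_{|\xx|\le\rho}\PP_\xx\big(|\XX(T)-\xx_*|<\varepsilon\text{ and $u$ is active on }[1,T]\big)>0\,.
\]
\end{Proposition}
\begin{proof}
We average out the reaction by a large periodic force. Fix $\alpha\in S$. For large real $\lambda$ the matrix $\Delta(\lambda)$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So all entries of its inverse are positive. These entries are meromorphic, hence there is $\omega>0$ such that $\Delta(i\omega)$ is invertible and $d:=\Delta(i\omega)^{-1}\one_\alpha$ has no zero entry. The function
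\[
U(t):=\re\big(e^{i\omega t}D(i\omega)d\big)
\]
solves $\LL_0U=\cos(\omega t)\one_\alpha$. It oscillates with nonzero amplitude at every vertex. Moreover $\partial_tU\ne0$ almost everywhere, since $D(i\omega)d$ is analytic and not identically zero on each edge.

Since $0\notin\Bad$, Proposition \ref{PRO:stab} gives $\Gamma_T(0)\to0$ along the integers. The same holds along the reals, because $\Gamma_{T+s}(0)\le C\,\Gamma_T(0)$ for $0\le s\le1$. Choose a period $T_1\ge2$ of $U$ and an operator $K$ with $\|J_{T_1}(0)+I_{T_1}(0)K\|\le1/4$. For $M>0$ and $\mathbf z\in E$, solve
\[
\LL_0z=f(MU+z)+K\mathbf z\quad\text{on }(0,T_1)
\]
with initial state $\mathbf z$, and call the final state $\Xi(\mathbf z)$. Then $MU+z$ solves \eqref{EQN:Sys} with the noise replaced by a force at $S$. We have $|\Xi(\mathbf z)|\le|\mathbf z|/4+C_1$ with $C_1>0$ independent of $M$. So the ball of radius $2C_1$ is invariant under $\Xi$ and absorbs bounded sets. For $\mathbf z$ in this ball, $z$ lies in a compact convex set $\mathcal Z\subset L^2((0,T_1)\times\GG)$ that does not depend on $M$.

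We claim that $f'(MU+z)\to0$ weakly as $M\to\infty$, uniformly in $z\in\mathcal Z$. Since $f'$ is bounded and Lipschitz, it suffices to consider one smooth $z$ and one smooth test function $\psi$, compactly supported in the part of an open edge and time interval where $\partial_tU\ne0$. For large $M$,
\[
\iint f'(MU+z)\,\psi=-\iint f(MU+z)\,\partial_t\frac{\psi}{M\partial_tU+\partial_tz}=O(1/M)\,,
\]
which proves the claim.

For two points of the ball we have $\Xi(\mathbf z)-\Xi(\mathbf z')=(J_{T_1}(a)+I_{T_1}(a)K)(\mathbf z-\mathbf z')$, where $a$ is an average of functions $f'(MU+z)$ with $z\in\mathcal Z$. By Lemma \ref{LEM:cont}, $\Xi$ is a contraction of the ball when $M$ is large. Its fixed point gives a periodic trajectory $MU+z_*$. By (R) and periodicity, $z_*$ is bounded uniformly in $M$. So for large $M$ the values at each vertex sweep any prescribed bounded interval, and the trajectory is active on every period. Fix such an $M$, and let $\xx_*$ be the state of this trajectory at time $0$.

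Given $|\xx|\le\rho$ and a large $T$, apply no force for a time less than $T_1$, so that a whole number of periods remains, and then iterate the above construction. This gives a force $h_\xx$, bounded in $L^2(0,T;\RR^S)$ uniformly in $\xx$. The corresponding trajectory ends close to $\xx_*$, and during the last period it is uniformly close to the periodic one. By \eqref{EQN:Lip}, the event in the statement occurs whenever $W_A$ is uniformly within $\varepsilon'$ of $\int_0^te^{(t-s)A}h_\xx(s)\,ds$, with $\varepsilon'>0$ independent of $\xx$. By the Cameron--Martin formula, the probability of this is at least
\[
\exp\big(-\tfrac12\|\sigma^{-1}h_\xx\|^2_{L^2}\big)\,\PP(\|W_A\|_\infty<\varepsilon')>0\,.\qedhere
\]
\end{proof}

\subsection{Absence of slowly growing hidden solutions}

From now on $a:=f'(u)$ for $t>0$ and $a:=0$ for $t<0$, where $u$ solves \eqref{EQN:Sys}. We first derive the second order identity.

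\begin{Proposition}\label{PRO:Goh}
For any initial law, almost surely on $\{a\in\Bad\}$ there is a hidden solution $p$ satisfying \eqref{EQN:slow} such that
\begin{equation}\label{EQN:Goh}
\int_0^\infty\!\!\int_\GG f''(u)\,p\,(\Gr^+_ah)\,z\,dx\,dt=0\,.
\end{equation}
Here $h\in L^2_c(\RR_+;\RR^S)$ and $R\in\mathcal R$ are arbitrary, and $z$ is any function that vanishes for $t<0$ and has the form $z=\Gr_a^Rk$, with $k\in L^2_{-R}$ taking values in $\RR^S$.
\end{Proposition}
\begin{proof}
By (C), the pairs $(a,p)$ with $p$ hidden and satisfying \eqref{EQN:slow} form a compact subset of $\Pot(\RR_+)\times C(\RR_+\times\GG)$. Hence there is a Borel selection $a\mapsto p[a]$ on $\Bad$. Put $p[a]:=0$ outside $\Bad$. In both cases $p[a]$ is a hidden solution and $|p[a]|\le Ce^t$. We take $p:=p[a]$.

Fix $h_0\in L^2_c(\RR_+;\RR^S)$. Let $u_\varepsilon$, $a_\varepsilon$ and $p_\varepsilon:=p[a_\varepsilon]$ correspond to the noise $\sigma W+\varepsilon\int_0^\cdot h_0$. Every measurable function of $W$ is continuous in probability under Cameron--Martin shifts, by Lusin's theorem and the uniform integrability of the densities. So along some sequence $\varepsilon\to0$ we have $p_\varepsilon\to p$ locally uniformly, almost surely.

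Let $z$ be as in the statement. It vanishes in the past and decays rapidly, so integration by parts gives $\int_0^\infty\langle p_\varepsilon,\LL_{a_\varepsilon}z\rangle\,dt=0$. The function $\LL_az$ takes values in $\RR^S$, and $p_\varepsilon$ vanishes at $S$. Therefore
\begin{equation}\label{EQN:diff}
\int_0^\infty\!\!\int_\GG\frac{a_\varepsilon-a}{\varepsilon}\,p_\varepsilon\,z\,dx\,dt=0\,.
\end{equation}

We have $(u_\varepsilon-u)/\varepsilon=\LL_{\tilde a_\varepsilon}^{-1}h_0$, where the inverse is the causal one and $\tilde a_\varepsilon\in\Pot(\RR)$ is the difference quotient of $f$ between $u$ and $u_\varepsilon$. In particular $u_\varepsilon-u\to0$ in $L^2_\Lambda$, and $\tilde a_\varepsilon\to a$ locally in measure. With $y:=\LL_a^{-1}h_0$ we obtain
\[
\frac{u_\varepsilon-u}{\varepsilon}-y=\LL_{\tilde a_\varepsilon}^{-1}\big((\tilde a_\varepsilon-a)y\big)\longrightarrow0\quad\text{in }L^2_\Lambda\,.
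\]
Thus $(a_\varepsilon-a)/\varepsilon\to f''(u)y$ in $L^2_\Lambda$. Also $p_\varepsilon z\to pz$ in $L^2_{-\Lambda}$, by dominated convergence. So \eqref{EQN:diff} gives $\iint f''(u)\,p\,y\,z=0$.

The exceptional null set does not depend on $R$ or $z$. Using a countable dense family of $h_0$, the identity extends almost surely to all $\RR^S$-valued $h_0\in L^2_\Lambda$ supported in $\RR_+$. The choice $h_0=\LL_a\Gr_a^+h$ gives \eqref{EQN:Goh}.
\end{proof}

\begin{Theorem}\label{THM:null}
If $\nu$ is invariant for $P_1$, then $\PP_\nu(a\in\Bad)=0$.
\end{Theorem}
\begin{proof}
By ergodic decomposition we may assume that $\nu$ is ergodic for $P_1$. Then the shift by one unit of time is ergodic under $\PP_\nu$. By Proposition \ref{PRO:acc} and ergodicity, $u$ is almost surely active on some interval $[1,T]$. Hence there are $T_0$ and a compact set $\mathcal K\subset C([1,T_0]\times\GG)$ of active functions with $\PP_\nu(u\in\mathcal K)>1-\vartheta$. Almost surely, the integers $t$ with $u(t+\cdot)\in\mathcal K$ have density greater than $1-\vartheta$.

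Suppose that $\PP_\nu(a\in\Bad)>0$. Fix a path with $a\in\Bad$ for which the last property and Proposition \ref{PRO:Goh} hold. By Lemma \ref{LEM:Pliss} there are integers $t_i\to\infty$ such that $u(t_i+\cdot)\in\mathcal K$ and $p_i:=p(t_i+\cdot)/N_{t_i}(p)$ satisfies $N_t(p_i)\le e^{4\delta t}$ for all $t\in\NN$. Along a subsequence,
\[
a_i:=a(t_i+\cdot)\to\bar a\ \text{ in }\Pot(\RR)\,,\qquad g_i:=f''(u(t_i+\cdot))\to g\ \text{ weakly-$*$ on }\RR_+\times\GG\,.
\]
We may also assume that $u(t_i+\cdot)$ converges in $\mathcal K$ and, by (C), that $p_i$ converges to a hidden solution $\bar p$ for $\bar a$ with $N_0(\bar p)=1$. The limit in $\mathcal K$ is active, so hypothesis (i) of Theorem \ref{THM:van} holds for $(\bar a,g)$. If we verify hypothesis (ii), we obtain $\bar p=0$, a contradiction.

Fix $R\in\mathcal R$. For $\RR^S$-valued $k\in L^2_{-R}$ supported in $\RR_+$, let $\Pi k$ be the restriction of $\Gr^R_ak$ to $t<0$. We claim that the bounded operator $\Pi$ has finite rank. For $t<0$ the states $\mathbf z(t)$ of $\Gr^R_ak$ form an orbit of $\TT^\flat$, and $e^{Rs}|\mathbf z(s)|$ is square integrable on $(-\infty,0)$. Since $\TT^\flat$ is eventually compact, $E$ is the sum of two invariant subspaces \cite[Sec.~V.3]{EN}. The first is finite dimensional, and on the second $\|\TT^\flat(t)\|\le Ce^{-(R+1)t}$. The second component of $\mathbf z(t)$ is at most $Ce^{-(R+1)(t-s)}|\mathbf z(s)|$ for every $s<t$, so it is zero. This proves the claim.

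Now let $h\in L^2_c(\RR_+;\RR^S)$ and $k\in L^2_c(\RR;\RR^S)$. The functions $k_i:=e^{-Rt_i}k(\cdot-t_i)$ are supported in $\RR_+$ for large $i$, and they tend weakly to zero in $L^2_{-R}$. As $\Pi$ has finite rank, there are $k_i'$ with $\Pi k_i'=\Pi k_i$ and $\|k_i'\|_{-R}\to0$. We apply \eqref{EQN:Goh} to $h(\cdot-t_i)$ and $z=\Gr_a^R(k_i-k_i')$. After translating by $t_i$ and multiplying by $e^{Rt_i}/N_{t_i}(p)$, we get
\[
\int_0^\infty\!\!\int_\GG g_i\,p_i\,(\Gr^+_{a_i}h)\,(\Gr^R_{a_i}k)\,dx\,dt=O(\|k_i'\|_{-R})\longrightarrow0\,.
\]
The functions $\Gr^+_{a_i}h$ and $\Gr^R_{a_i}k$ are bounded in $L^2_\Lambda$ and $L^2_{-R}$ respectively. By (R) and uniqueness, they converge locally uniformly to $\Gr^+_{\bar a}h$ and $\Gr^R_{\bar a}k$. The tails of the integrals are uniformly small, because $|p_i|\le Ce^t$ and $R\ge\Lambda+2$. Passing to the limit gives hypothesis (ii).
\end{proof}

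\subsection{Uniqueness and exponential mixing}

We next turn Theorem \ref{THM:null} into a coupling, by a finite dimensional change of the noise as in \cite{KNS,Shi}.

\begin{Proposition}\label{PRO:coup}
Let $\mathcal M$ be a family of initial laws such that $\{\mathfrak mP_t:\mathfrak m\in\mathcal M,\ t=2,3,\dots\}$ is tight, and let $\eta>0$. For every large integer $T$ there are constants $\varepsilon_T,C_T>0$ and a measurable function $\varkappa(\xx,W|_{[0,T]})$ with values in $\{2e^{-\delta T},3e^{\Lambda T}\}$ such that:
\begin{description}
\item[(i)] $\PP_{\mathfrak m}(\varkappa=3e^{\Lambda T})\le\eta$ for all $\mathfrak m\in\mathcal M$;
\item[(ii)] if $|\xx-\xx'|\le\varepsilon_T$, there is a process $W'$ on $[0,T]$, measurable in $(\xx,\xx',W)$, whose law is within $C_T|\xx-\xx'|$ of that of $W$ in total variation, and the solution $\XX'$ with data $(\xx',W')$ satisfies
\[
|\XX'(T)-\XX(T)|\le\varkappa\,|\xx-\xx'|\,,\qquad\sup_{t\le T}|\XX'(t)-\XX(t)|\le C_T|\xx-\xx'|\,.
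\]
\end{description}
\end{Proposition}
\begin{proof}
Let $\psi_l:\Pot(\RR_+)\to[0,1]$ be continuous functions decreasing to the indicator of $\Bad$. We claim that
\[
\lim_{l\to\infty}\ \limsup_{T\to\infty}\ \sup_{\mathfrak m\in\mathcal M}\ \frac1T\sum_{t=0}^{T-1}\EE_{\mathfrak m}\psi_l(a(t+\cdot))=0\,.
\]
Otherwise there are $c>0$, $T_l\to\infty$ and $\mathfrak m_l\in\mathcal M$ for which the $l$-th average is at least $c$. By tightness, the measures $T_l^{-1}\sum_{t<T_l}\mathfrak m_lP_t$ have a $P_1$-invariant limit point $\nu$. The functions $\xx\mapsto\EE_\xx\psi_l(a)$ are continuous and decrease in $l$. Hence $\EE_\nu\psi_l(a)\ge c$ for all $l$, contrary to Theorem \ref{THM:null}.

Fix a large $l$ and put $\mathcal O:=\{\psi_l>1/2\}$. The potentials having at most $\vartheta T/2$ of their first $T$ shifts in $\mathcal O$ form a compact set. Let $\mathfrak C\subset\Pot(0,T)$ be the compact set of their restrictions. For large $T$, Markov's inequality gives $\PP_{\mathfrak m}(a\notin\mathfrak C)\le\eta$ for all $\mathfrak m$, and Proposition \ref{PRO:stab} gives $\Gamma_T<e^{-\delta T}$ on $\mathfrak C$. We put $\varkappa:=2e^{-\delta T}$ if $a\in\mathfrak C$, and $\varkappa:=3e^{\Lambda T}$ otherwise. Then (i) holds.

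By Lemma \ref{LEM:cont}, $\mathfrak C$ is covered by finitely many open sets, on each of which a fixed finite rank operator $K_i$ gives $\|J_T+I_TK_i\|<e^{-\delta T}$. On the complement of $\mathfrak C$ we use the zero operator. The topology of $\Pot(0,T)$ comes from a metric dominated by the $L^2$ distance. A Lipschitz partition of unity therefore gives operators $K(a)$ that are bounded and Lipschitz in $a$ for the $L^2$ distance. Their ranges lie in a fixed finite dimensional space, and $\|J_T(a)+I_T(a)K(a)\|\le\varkappa/2$. With $a$ the potential of the solution with data $(\xx,W)$, define
\[
\sigma W':=\sigma W+\int_0^\cdot K(a)(\xx'-\xx)\,ds\,.
\]

The difference $y$ of the two solutions satisfies $|y(t)|\le C|\xx-\xx'|$ and $\|y(t)\|_\infty\le Ct^{-1/2}|\xx-\xx'|$. Moreover $\LL_ay=K(a)(\xx'-\xx)+O(y^2)$, and the last term is $O(|\xx-\xx'|^2)$ in $L^1(0,T;H)$. This gives the two estimates in (ii) for small $\varepsilon_T$.

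Only finitely many Gaussian coordinates of $W$ are changed. Condition on the others. By \eqref{EQN:Lip}, the change is a map $w\mapsto w+\phi(w)$ of a Euclidean space with $\sup|\phi|+\operatorname{Lip}\phi\le C|\xx-\xx'|$. It is bi-Lipschitz for small $\varepsilon_T$, and the change of variables formula gives the bound in total variation.
\end{proof}

Note that $\XX(t+2)$ is the sum of three terms: $\TT(2)\XX(t)$, a term due to $f$ that lies in a fixed compact set by (R), and a Gaussian variable with a fixed law. Since $\TT(2)$ is compact, boundedness in probability implies tightness of the laws for $t\ge2$.

\begin{proof}[Proof of Theorem \ref{THM:main}, (a)$\Rightarrow$(b)]
Existence follows from the Krylov--Bogoliubov theorem. For uniqueness it suffices to show that any two ergodic invariant measures $\nu_1,\nu_2$ coincide. Their supports are invariant, and they contain $\xx_*$ by Proposition \ref{PRO:acc}. Averaging the laws $P_t(\xx_*,\cdot)$ over the integers, we obtain a $P_1$-invariant measure $\nu$ whose support lies in both supports.

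Apply Proposition \ref{PRO:coup} with $\mathcal M=\{\nu\}$, with $\eta=\delta/(20(\Lambda+\delta))$, and with $T$ so large that $\log3-\delta T/2\le-2$. Let $\varkappa_i$ be the factor $\varkappa$ for the block $[iT,(i+1)T]$. By Birkhoff's theorem, the blocks with $\varkappa_i=3e^{\Lambda T}$ have a limiting frequency under $\PP_\nu$, and its mean is at most $\eta$. So there is $\xx\in\operatorname{supp}\nu$ such that this frequency is at most $10\eta$ with $\PP_\xx$-probability at least $9/10$. On this event the averages of $\log\varkappa_i$ have a limit not exceeding $-2$, and therefore
\[
Z:=\sup_{i\ge0}\,e^i\varkappa_0\cdots\varkappa_{i-1}<\infty\,.
\]

Choose $0<\varepsilon\le\varepsilon_T$ with $2C_T\varepsilon\le1/10$. Given $\xx'$, we construct $W'$ block by block. In block $i$ we use Proposition \ref{PRO:coup}(ii) if $|\XX'(iT)-\XX(iT)|\le\varepsilon e^{-i}$, and otherwise we copy the increments of $W$. Summing the errors of the conditional laws, we see that the law of $W'$ on $\RR_+$ is within $1/10$ of the Wiener measure in total variation. On the event $\{Z|\xx-\xx'|\le\varepsilon\}$, induction shows that $|\XX'(t)-\XX(t)|\to0$. This event has probability at least $8/10$ if $\xx'$ is close to $\xx$.

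Let $\varphi$ be bounded and Lipschitz. Since $\xx\in\operatorname{supp}\nu_1$, we can choose such an $\xx'$ for which the time averages of $\varphi$ converge $\PP_{\xx'}$-almost surely to $\nu_1(\varphi)$. Then the time averages along $\XX$ converge to $\nu_1(\varphi)$ with probability at least $7/10$. The same holds for $\nu_2$, so $\nu_1(\varphi)=\nu_2(\varphi)$.
\end{proof}

For the rate we use the weak Harris theorem \cite[Th.~4.8]{HMS}, which we recall. Let $\mathsf d:E\times E\to[0,1]$ be continuous and symmetric, and vanish exactly on the diagonal. Extend it to probability measures as the optimal transport cost.

\begin{Theorem}\label{THM:HMS}
Let $V\ge0$ be continuous, with $P_tV\le Ce^{-ct}V+K$ for some $C,c,K>0$. Suppose that, for arbitrarily large $t$, we have $\mathsf d(\delta_\xx P_t,\delta_{\xx'}P_t)\le\mathsf d(\xx,\xx')/2$ whenever $\mathsf d(\xx,\xx')<1$, and
\[
\sup_{V(\xx),V(\xx')\le4K}\mathsf d(\delta_\xx P_t,\delta_{\xx'}P_t)<1\,.
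\]
Then some $P_{t_1}$ contracts by the factor $1/2$ the transport cost of
\[
\tilde{\mathsf d}(\xx,\xx'):=\big(\mathsf d(\xx,\xx')(1+V(\xx)+V(\xx'))\big)^{1/2}\,.
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{THM:mix}]
The state $\XX(t)$ is the sum of $\TT(t)\xx$, a uniformly bounded term, and a centred Gaussian variable with uniformly bounded second moment. So the system is bounded in probability, uniformly for $\xx$ in a ball, and it has a unique invariant measure $\nu$. Put $V(\xx):=\exp(\sup_t|\TT(t)\xx|)$. The same decomposition gives $C_0$ and $t_0$ such that
\[
P_tV\le C_0V\quad(t\ge0)\,,\qquad P_t(V^2)\le C_0^2V\quad(t\ge t_0)\,.
\]
Hence $V$ satisfies the first hypothesis of Theorem \ref{THM:HMS}, and $\nu(V)<\infty$.

Choose $s_0$, then $\rho$ and $\eta$, all positive, so that
\[
8C_0e^{-\delta s_0}\le\tfrac18\,,\qquad12C_0e^{\Lambda s_0-\rho/2}\le\tfrac14\,,\qquad12C_0e^{\Lambda s_0}\sqrt\eta\le\tfrac18\,.
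\]
Take $T\ge\max(s_0,t_0)$ from Proposition \ref{PRO:coup}, applied to $\mathcal M=\{\delta_\xx:|\xx|\le\rho\}$. With $s:=s_0/T$ and a large constant $N$, put
\[
\mathsf d(\xx,\xx'):=1\wedge N|\xx-\xx'|^s\big(V(\xx)+V(\xx')\big)\,.
\]

If $\mathsf d(\xx,\xx')<1$, then $|\xx-\xx'|\le N^{-1/s}$. For large $N$ this is so small that Proposition \ref{PRO:coup}(ii) applies and $V(\XX'(T))\le3V(\XX(T))$. Couple $W'$ with a Wiener process that differs from it with probability at most $C_T|\xx-\xx'|$. By the Cauchy--Schwarz inequality,
\[
\mathsf d(\delta_\xx P_T,\delta_{\xx'}P_T)\le C_T|\xx-\xx'|+4C_0N|\xx-\xx'|^s\,V(\xx)^{1/2}\,(\EE_\xx\varkappa^{2s})^{1/2}\,.
\]
For $|\xx|\le\rho$ the last factor is at most $2e^{-\delta s_0}+3e^{\Lambda s_0}\sqrt\eta$. For $|\xx|>\rho$ it is at most $3e^{\Lambda s_0}$, and $V(\xx)^{1/2}\le e^{-\rho/2}V(\xx)$. In both cases the second term is at most $\mathsf d(\xx,\xx')/4$. So is the first, if $N\ge4C_T$.

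This proves the contraction hypothesis for $t=T$. It follows that $P_T$ never increases $\mathsf d$, so the hypothesis holds for all multiples of $T$. The last hypothesis follows from Proposition \ref{PRO:acc}, applied to two independent solutions. Since $1\wedge|\xx-\xx'|\le\tilde{\mathsf d}(\xx,\xx')$, we conclude by iterating Theorem \ref{THM:HMS} on the measures $\delta_\xx P_t$, $0\le t<t_1$, and $\nu$.
\end{proof}

\section{Application to the optimal placement of the noise}\label{SEC:App}

It remains to show that only zero forcing sets guarantee uniqueness. The counterexample consists of weakly coupled delay oscillators, tuned so that their signals cancel at the noisy vertices.

\begin{Theorem}\label{THM:nec}
Let $S$ be nonempty and not a zero forcing set. Then there are lengths and coefficients satisfying Assumptions \ref{ASS}, with $f=0$ and one discrete delay at each vertex, for which \eqref{EQN:Sys} is bounded in probability and has infinitely many invariant measures.
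\end{Theorem}
\begin{proof}
Let $\bar S$ be the set at which the forcing rule stops, and let $F\neq\emptyset$ be its complement. No vertex of $\bar S$ has exactly one neighbour in $F$.

Let $M_1$ be the direct sum of the identity on $\RR^{\bar S}$ and the combinatorial Laplacian of the subgraph induced by $F$. Let $M_2$ be a real symmetric matrix whose nonzero entries correspond exactly to the edges with an endpoint in $\bar S$. We can choose it so that $\sum_{\beta\in F}(M_2)_{\alpha\beta}=0$ for every $\alpha\in\bar S$. Put $M:=M_1+iM_2$. This matrix is symmetric and annihilates the indicator of $F$, and its nonzero off-diagonal entries correspond exactly to the edges of $\GG$.

Since $M_1\ge0$, we have $\|(z+M)^{-1}\|\le1/\re z$ for $\re z>0$. Suppose that $Mp=i\tau p$ with $\tau$ real and $p\ne0$. Then $M_1p=0$, so $p$ vanishes on $\bar S$. Hence $M_2p$ vanishes on $F$, and $\tau=0$. We conclude that the vectors of $\ker M$ vanish on $\bar S$, and that
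\begin{equation}\label{EQN:M}
\|(z+M)^{-1}\|\le C/|z|\qquad\text{for }\re z\ge0\,,\ z\ne0\,.
\end{equation}

Put $\omega:=3\pi/4$ and $\chi(\lambda):=\lambda+\omega+\sqrt2\,\omega e^{-\lambda}$. The only zeros of $\chi$ with $\re\lambda\ge0$ are $\pm i\omega$, and they are simple. Indeed, such a zero satisfies $|\lambda+\omega|\le\sqrt2\,\omega$, so $|\operatorname{Im}\lambda|\le\omega$ and $|\arg(\lambda+\omega)|\le\pi/4$. The sum $\operatorname{Im}\lambda+\arg(\lambda+\omega)$ must be an odd multiple of $\pi$, which forces equality in both bounds.

For each edge $e_j$, with endpoints $\alpha$ and $\beta$, choose $\tau_j,s_j>0$ such that
\[
-\frac{s_j\sqrt{i\omega}}{\sinh(\tau_j\sqrt{i\omega})}=\chi'(i\omega)M_{\alpha\beta}\,.
\]
This is possible because the argument of $\sinh(\tau\sqrt{i\omega})$ takes all values as $\tau$ ranges over $(0,\infty)$. For small $\varepsilon>0$ set
\[
c_j:=\varepsilon^2s_j^2\,,\quad\ell_j:=\varepsilon s_j\tau_j\,,\quad b_\alpha:=-\omega-\varepsilon b_\alpha'\,,\quad\mu_\alpha:=-(\sqrt2\,\omega+\varepsilon\kappa_\alpha')\,\delta_{-1}\,.
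\]
Then $\Delta(\lambda)=\chi(\lambda)I+\varepsilon Q(\lambda)$, where $Q:=\varepsilon^{-1}\Theta+\operatorname{diag}(b'_\alpha+\kappa'_\alpha e^{-\lambda})$ does not depend on $\varepsilon$. Since $e^{-i\omega}$ is not real, we can choose the real numbers $b_\alpha',\kappa_\alpha'$ so that $Q(i\omega)=\chi'(i\omega)M$.

On $\{\re\lambda\ge0\}$ we have $\|Q(\lambda)\|\le C(1+|\lambda|^{1/2})$ and $|\chi(\lambda)|\ge c\operatorname{dist}(\lambda,\{\pm i\omega\})$. So $\Delta$ is invertible there, outside two discs of radius $O(\varepsilon)$ around $\pm i\omega$. For bounded $z$,
\[
\Delta(i\omega+\varepsilon z)=\varepsilon\chi'(i\omega)\big(z+M+O(\varepsilon|z|)\big)\,.
\]
By \eqref{EQN:M} and complex conjugation, for small $\varepsilon$ the only singularities of $\Delta^{-1}$ in the closed right half-plane are simple poles at $\pm i\omega$. The residue $\Pi_0$ at $i\omega$ satisfies $\Pi_0M=0$. So its rows lie in $\ker M$, and $\Pi_0\one_\alpha=0$ for $\alpha\in S$.

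The resolvent of the generator of $\TT$ is obtained from \eqref{EQN:res}, the history contributing only entire functions of $\lambda$. Thus its only singularities in the closed right half-plane are simple poles at $\pm i\omega$. The corresponding spectral projection $\Pi$ is nonzero and annihilates the directions of the noise. Hence $\Pi\XX(t)=\TT(t)\Pi\xx$ is deterministic and periodic. By eventual compactness, $(I-\Pi)\XX$ is an exponentially stable Ornstein--Uhlenbeck process. So the system is bounded in probability. For every periodic orbit in $\Pi E$, the product of the time average along the orbit and the stationary Gaussian law of $(I-\Pi)\XX$ is invariant.
\end{proof}

This completes the proof of Theorem \ref{THM:main}. The smallest number of noise sources that guarantees property (b) is therefore the zero forcing number of the graph, that is, the minimal size of a zero forcing set.

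\begin{Example}[The heat equation with reaction and vertex noise on a graph]
The set of all vertices is always a zero forcing set. Consider the closing example of \cite{CDP}, which has additive noise and an averaged delay $\mu_\alpha(d\theta)=d\theta/r$ at every vertex. Take constant coefficients and no control, and add a leak $b_\alpha<-1$ and any reaction allowed by Assumptions \ref{ASS}. By Theorem \ref{THM:mix} this system is exponentially mixing on every finite, connected, simple graph.

Far fewer sources often suffice if the other vertices have discrete delays. The optimal number is one for a path, two for a cycle, $\min(k,l)$ for a $k\times l$ grid, and $n-1$ for a complete graph, see \cite{AIM}.
\end{Example}

\begin{Remark}
The systems of Theorem \ref{THM:nec} are only marginally stable. We do not claim that zero forcing is necessary within the smaller class where $\TT$ is exponentially stable. Our results also do not cover multiplicative noise, unbounded reaction terms, or distributed delays at vertices outside $S$.
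\end{Remark}

\end{document}
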